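# The Exact Communication Cost of Distributionally Robust Nash Equilibria under Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Wasserstein distributionally robust games in which networked agents see different coordinates of the same $N$ samples. We ask how much data has to move before the agents can play a distributionally robust Nash equilibrium (DRoNE) to accuracy $\eta$. For strategies of fixed dimension, vanishing radii and $\eta=o(N^{-1/2})$, the worst-case answer is $(\kappa+o(1))\,N\log_2\frac{1}{\eta\sqrt N}$ bits, where $\kappa$ is the cost of carrying one sample to the best-placed agent. This holds on directed rings, trees, complete graphs and their Cartesian products, however much the agents interact, and it extends to strategies of dimension $o(N)$. The lower bound follows from a disclosure inequality valid on every network: even when the equilibrium is a single number, the fractions of their data that the agents keep out of the transcript sum to at most $1+o(1)$. We also construct directed networks on which coding beats $\kappa$ by an arbitrarily large factor.

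## 1 Introduction

A data-driven robust game is defined by an empirical distribution. When every agent senses only part of each sample, nobody holds that distribution, and the agents must communicate to determine their own payoffs. An equilibrium has a much shorter description than the data, so one may hope that an iterative scheme can reach it while the samples stay where they are. We study whether this is possible.

**Literature review.** Mandal and Martínez [1] introduced the DRoNE problem with partial observations of shared samples, building on Wasserstein robust optimization [2,3]. Their distributed method exchanges real vectors, and they do not ask how many bits are needed or what those bits reveal. Related work on robust games [4] and cooperative robust optimization [5,6] gives each agent whole samples. Classical communication bounds for optimization [7] and equilibria [8] concern private objectives. Here the utilities are public and only the data are divided.

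The closest statistical results treat samples split by coordinates. Hadar, Liu, Polyanskiy and Shayevitz [9] find the sharp constant for two parties estimating one correlation from unlimited samples. Rates are known for density estimation [10] and, up to logarithmic factors, for covariance estimation [11].

For empirical averages, the gap-Hamming bound [12] gives $\Omega(N)$ bits. Two-party lifting theorems [13,14] add a factor logarithmic in the alphabet size, provided the alphabet is a large power of $N$, but do not determine the constant. Chattopadhyay, Radhakrishnan and Rudra [15] relate communication on undirected graphs to the 1-median cost for problems such as element distinctness, up to logarithmic factors.

**Contributions.** We give a protocol that gathers coarse samples and corrects them with a small subsample. We then prove the disclosure inequality for any number of agents. It comes from a sharp multiparty bound for empirical sums that requires no relation between the alphabet size and $N$. From it we obtain the exact leading constant on the networks listed above, and the exact order on all strongly connected networks. To our knowledge, neither the inequality nor these constants were previously known, even without robustness.

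Sections 2 and 3 set up the problem. Section 4 gives the protocol, and Sections 5 and 6 give the lower bounds. Section 7 shows that coding can beat gathering. Two proofs are deferred to the Appendix.

## 2 Preliminaries

### 2.1 Notations

We write $\log$ for $\log_2$. Entropy $H$, mutual information $I$ and divergence $D$ are in nats, so Pinsker's inequality reads $\|P-Q\|_1^2\le 2D(P\|Q)$. A discrete random variable is *$w$-spread* if each value has probability below $1/w$. Constants $C$ depend only on the network and the dimension $m$ of the uncertainty.

### 2.2 Duality and uniform deviations

Let $\Xi=[0,1]^m$. Let $\mathcal B_\epsilon(\hat{\mathbb P})$ be the 1-Wasserstein ball on $\Xi$, with cost $\|\cdot\|_1$, around an empirical distribution $\hat{\mathbb P}$. For a 1-Lipschitz $U$, strong duality [3] gives

$$\inf_{\mathbb Q\in\mathcal B_\epsilon(\hat{\mathbb P})}\mathbb E_{\mathbb Q}U=\max_{\lambda\in[0,1]}\Big\{\mathbb E_{\hat{\mathbb P}}\min_{\xi'\in\Xi}\big[U(\xi')+\lambda\|\xi'-\xi\|_1\big]-\lambda\epsilon\Big\}.\tag{1}$$

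Larger $\lambda$ are unnecessary, because the inner minimum equals $U(\xi)$ for $\lambda\ge1$.

Consider a class of functions bounded by $b$, with sup-norm covering numbers $\mathcal N(u)$. By Dudley's bound [16, Section 2.14], the expected uniform deviation of an average of $M$ i.i.d. terms from its mean is at most

$$CM^{-1/2}\int_0^b\sqrt{1+\ln\mathcal N(u)}\,du.\tag{2}$$

### 2.3 Graph theory

We denote directed distance by $\operatorname{dist}$. Trees and complete graphs have arcs in both directions. A directed ring has only the arcs $i\to i+1$ modulo $n$. In a Cartesian product, each arc changes one coordinate along an arc of the corresponding factor, so distances add.

## 3 Problem Formulation

Agents $1,\dots,n$ are the nodes of a strongly connected digraph $\mathcal G$. Agent $i$ has a strategy set $\mathcal S_i$, a utility $U_i(s;\xi)$ and a radius $\epsilon_i\ge0$, all publicly known.

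**Standing Assumption.** Each $\mathcal S_i$ is nonempty, convex and compact, and $\mathcal S=\prod_i\mathcal S_i\subseteq[-1,1]^d$. Each $U_i$ is concave in $s_i$ and satisfies
$$|U_i(s;\xi)-U_i(s';\xi')|\le\|s-s'\|_\infty+\|\xi-\xi'\|_1 .$$

This is the standing assumption of [1], normalized and with Lipschitz continuity in $s$ added.

**Assumption 1 (Partial observations).** The $m$ coordinates are partitioned into blocks of sizes $m_1,\dots,m_n\ge0$, at least two of them nonempty. Agent $i$ sees block $i$ of each sample $\xi^1,\dots,\xi^N\in\Xi$.

Let $U_i^{\rm DR}(s)$ be the left side of (1) for the function $U_i(s;\cdot)$, the radius $\epsilon_i$ and the empirical distribution of the samples. Define
$$\operatorname{gap}(s)=\max_i\max_{x\in\mathcal S_i}\big[U_i^{\rm DR}(x,s_{-i})-U_i^{\rm DR}(s)\big].$$
A DRoNE is a profile with zero gap. One exists because each $U_i^{\rm DR}$ is continuous and is concave in $s_i$.

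**Communication protocol.** The input $O_i$ of agent $i$ consists of its observations and private random bits. All agents also share a random seed $\omega$. A protocol follows a fixed finite list of arcs. At each entry, the tail sends the head one bit computed from its input, the seed and the bits it has received. At the end, each agent outputs its own strategy. The *cost* is the length of the list.

Let $B^\star$ be the least $B$ such that every game as above, with the given radii, has a protocol of cost at most $B$ achieving $\mathbb E\operatorname{gap}\le\eta$ on every data set.

**Assumption 2 (Accuracy regime).** The network and blocks are fixed, and $N\to\infty$. The other parameters may depend on $N$ and satisfy
$$\max_i\epsilon_i\to0,\qquad 1\le d=o(N),\qquad \eta=o\big(d^{1/2-1/m}N^{-1/2}\big).$$

For fixed $d$, every accuracy $\eta=o(N^{-1/2})$ is allowed, however small. The answer will involve
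$$\rho=\frac{\sqrt{d/N}}{\eta},\qquad \kappa=\min_v\sum_i m_i\operatorname{dist}(i,v).$$
The condition on $\eta$ says that $\rho/d^{1/m}\to\infty$.

**Problem.** Under these assumptions, determine (i) what an accurate protocol must disclose, and (ii) the value of $B^\star$.

## 4 A Gather-and-Correct Protocol

Let $Q_\ell$ truncate each coordinate to $\ell$ binary digits. Define
$$\psi_i(s,\lambda;\xi)=\min_{\xi'\in\Xi}\big[U_i(s;\xi')+\lambda\|\xi'-\xi\|_1\big],\qquad\lambda\in[0,1].$$
This function is 1-Lipschitz in $s$ and in $\xi$, and $m$-Lipschitz in $\lambda$. Set
$$\ell_0=\lceil\log\rho+2\log\log\rho\rceil,\qquad \ell_1=\ell_0+\lceil\log N\rceil,\qquad N_\ell=\lceil N2^{\ell_0-\ell}/\ell_0\rceil .$$
The correction below is a multilevel Monte Carlo estimator [17].

**Definition 1 (Gather-and-correct).** Choose a leader attaining $\kappa$.

1. The agents route their blocks of $Q_{\ell_0}\xi^t$, for all $t$, to the leader along shortest paths.
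2. For $\ell_0<\ell\le\ell_1$, the seed selects a list $J_\ell$ of $N_\ell$ independent uniform indices. The agents route their blocks of $Q_\ell\xi^t$, $t\in J_\ell$, to the leader.
3. For each $(i,s,\lambda)$, the leader estimates the empirical mean of $\psi_i=\psi_i(s,\lambda;\cdot)$ by
$$\frac1N\sum_t\psi_i(Q_{\ell_0}\xi^t)+\sum_{\ell=\ell_0+1}^{\ell_1}\frac1{N_\ell}\sum_{t\in J_\ell}\big[\psi_i(Q_\ell\xi^t)-\psi_i(Q_{\ell-1}\xi^t)\big].$$
4. The leader substitutes these estimates in (1), minimizes the resulting gap over a fixed $\eta/4$-net of $\mathcal S$, and sends the minimizer to everyone.

**Theorem 1 (Cost of gathering).** For large $N$, this protocol achieves $\mathbb E\operatorname{gap}\le\eta$ on every data set. Its cost is $(\kappa+o(1))N\log\rho$.

*Proof.* The estimate has bias at most $m2^{-\ell_1}=o(\eta)$. The level-$\ell$ differences are bounded by $m2^{-\ell}$. As a class indexed by $(s,\lambda)$, they have covering numbers at most $(C/u)^{d+1}$. By (2), the expected uniform fluctuation is at most
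$$C\sum_{\ell>\ell_0}2^{-\ell}\sqrt{d\ell/N_\ell}\le C\ell_02^{-\ell_0}\sqrt{d/N}=o(\eta).$$
Thus all robust utilities are estimated within a uniform error $\Delta$ with $\mathbb E\Delta=o(\eta)$. The true gap is 2-Lipschitz and vanishes somewhere, so the output has gap at most $\eta/2+4\Delta$.

Step 1 costs $\kappa N\ell_0$ bits. Step 2 costs $O(N+\ell_1\log N)$ bits, and Step 4 costs $O(d\log(C/\eta))$ bits. Since $d=o(N)$ and $\log(1/\eta)=\log\rho+\frac12\log(N/d)$, the last two costs are $o(N\log\rho)$. ∎

## 5 On What an Equilibrium Discloses

In this section and the next, the samples are i.i.d. uniform on $\Xi$, and the agents may know this. Divide $\Xi$ into $q^m$ equal cubic cells, where $q$ is large in terms of $m$. Let $c^t$ be the cell of $\xi^t$, and let $c_i$ be agent $i$'s part of $(c^1,\dots,c^N)$.

**Definition 2 (Hidden fraction).** For a random variable $Z$ and a set $A$ of agents, put
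$$\theta_i(Z)=\frac{H(c_i\mid Z)}{Nm_i\ln q},\qquad \theta_A(Z)=\max_{i\in A}\theta_i(Z),$$
with $\theta_i=0$ if $m_i=0$.

Given a partition $A_1,\dots,A_r$ of the agents, its *transcript* $\Pi$ consists of the seed and all bits sent between different groups. For a fixed seed, each value of $\Pi$ is an intersection of events, one for each group's inputs. The groups' inputs are therefore independent given $\Pi$.

We first study sums of signs attached to the cells. Put
$$L=m\ln q,\qquad\gamma=L^{-12},\qquad k=\lceil L^{26}\rceil,\qquad w=(k/\gamma)^2.$$
Note that $\ln w=O(\ln\ln q)$.

A *split* divides the coordinates into two nonempty sets, so that cells become pairs $(x,y)\in\mathcal X\times\mathcal Y$. A *matching* in $\mathcal X$ is a list of $k$ pairs $(x_a^0,x_a^1)$ for which the sets $\{x_a^0,x_a^1\}$ are pairwise disjoint. It is *proper* if also $x_a^0\ne x_a^1$ for all $a$.

**Definition 3 (Generic signs).** A map $V$ from cells to $\{\pm1\}$ is *generic* if the following holds for every split, all matchings in $\mathcal X$ and $\mathcal Y$, and every nonempty $\mathcal C\subseteq\{0,1\}^2$. The average
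$$\frac1{k^2}\sum_{a,b}\prod_{(\alpha,\beta)\in\mathcal C}V(x_a^\alpha,y_b^\beta)\tag{3}$$
is at least $-\gamma$, and it is at most $\gamma$ when both matchings are proper.

**Lemma 2 (Random signs are generic).** A uniformly random $V$ is generic with probability tending to one as $q\to\infty$.

The next lemma is the main estimate. It shows that the contributions of two dependent samples can hardly cancel. Both lemmas are proved in the Appendix.

**Lemma 3 (No cancellation).** Fix a generic $V$ and a split. Let $(X,X')\in\mathcal X^2$ be independent of $(Y,Y')\in\mathcal Y^2$, with all four variables $w$-spread. Put
$$W=V(X,Y)-\mathbb E[V(X,Y)\mid X]-\mathbb E[V(X,Y)\mid Y]+\mathbb EV(X,Y),$$
and define $W'$ from $(X',Y')$ in the same way. Then
$$\mathbb EW^2\ge1-4\gamma,\qquad \mathbb E[WW']\ge-8L^{-3}\sqrt{I(X;X')\,I(Y;Y')}.$$

To apply it, we reveal a little more information. The following procedure combines the density-restoring idea of [13] with correlation rounding [18].

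**Lemma 4 (Regularization).** Let $X^1,\dots,X^N$ have any joint law on a finite alphabet $\mathcal X$, and let $\lambda=\ln|\mathcal X|$. There is a function $R$ of the sequence with $H(R)\le N(2+\ln w)$ such that, given any value of $R$:

1. each $X^t$ is constant or $w$-spread;
2. $\sum_{t'}I(X^t;X^{t'})\le\lambda^2$ for every $t$.

*Proof.* We may assume $\lambda>0$. Ask questions successively, always working with the law conditioned on the earlier answers. If some $X^t$ has a value of probability $p\in[1/w,1)$, ask whether it takes that value. Otherwise, if some $t$ violates property 2, ask for $X^t$. Each answer shrinks the support, so the procedure stops with both properties satisfied. Let $R$ list the answers. By the chain rule, $H(R)$ is the expected sum of the entropies of the questions.

A question of the first kind has entropy at most $p(1+\ln w)$. At most $N$ of these receive the answer yes, so together they contribute at most $N(1+\ln w)$.

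The potential $\sum_tH(X^t)$ starts at no more than $N\lambda$ and never increases in conditional expectation. A question of the second kind lowers it by more than $\lambda^2$ in conditional expectation. There are thus at most $N/\lambda$ such questions in expectation, each of entropy at most $\lambda$. ∎

Now let $d\le q^m$, and divide the cells into $d$ classes of size at most $2q^m/d$. Write $j(c)$ for the class of $c$. By Lemma 2 and averaging, we can fix $V$ so that $c\mapsto\sigma_{j(c)}V(c)$ is generic for at least half of all $\sigma\in\{\pm1\}^d$. With $e_j$ the standard basis of $\mathbb R^d$, define
$$v(c)=V(c)e_{j(c)},\qquad F=\sum_t\big(v(c^t)-\mathbb Ev(c^t)\big).$$

**Proposition 5 (Estimating a sum discloses its terms).** Suppose that, after any protocol, one agent computes an estimate $\hat F$ taking finitely many values. Then for every $N\ge1$ and every partition,
$$\sum_{a=1}^r\theta_{A_a}(\Pi,\hat F)\le1+\frac{4r\,\mathbb E\|F-\hat F\|_2^2}{N}+\frac{r(2+\ln w)}{\ln q}.$$

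*Proof.* The groups remain independent given $(\Pi,\hat F)$, since $\hat F$ is a function of $\Pi$ and one group's inputs. Apply Lemma 4 to each group's part of the cells under this conditional law, obtaining $R_1,\dots,R_r$. The groups are still independent given $Z=(\Pi,\hat F,R_1,\dots,R_r)$.

Condition on a value of $Z$ and fix a group $a$. Write $c^t=(X^t,Y^t)$, where $X^t$ is that group's part. Let $T_a$ be the set of $t$ for which neither $X^t$ nor $Y^t$ is constant. For these $t$, both are $w$-spread. Mutual information adds over independent groups, so
$$\sum_{t'}\big[I(X^t;X^{t'})+I(Y^t;Y^{t'})\big]\le L^2\quad\text{for every }t.$$

Take $\sigma$ for which the modified signs are generic, and define $W_t$ from those signs as in Lemma 3. Then $W_t=0$ for $t\notin T_a$. The sum $\sum_tW_t$ is the component of $\langle\sigma,F\rangle$ orthogonal to all functions of $(X^t)_t$ alone and of $(Y^t)_t$ alone. Lemma 3 and the inequality $\sqrt{xy}\le(x+y)/2$ give
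$$\operatorname{Var}\langle\sigma,F\rangle\ge\mathbb E\Big(\sum_{t\in T_a}W_t\Big)^2\ge|T_a|\,(1-4\gamma-4/L)\ge|T_a|/2.$$
Averaging over all $\sigma$ yields $\sum_j\operatorname{Var}F_j\ge|T_a|/4$. Since $Z$ determines $\hat F$, averaging over $Z$ gives
$$\mathbb E|T_a|\le4\,\mathbb E\|F-\hat F\|_2^2.$$

Let $n_a$ count the samples whose part in group $a$ is not constant given $Z$. A sample counted by two or more groups belongs to $T_a$ for each of them. Hence $\sum_an_a\le N+\sum_a|T_a|$. Finally, for $i\in A_a$,
$$H(c_i\mid\Pi,\hat F)\le N(2+\ln w)+m_i\ln q\cdot\mathbb En_a.$$
Divide by $Nm_i\ln q$, maximize within each group, and sum. ∎

It remains to place this sum inside a robust game. The difficulty is that the Wasserstein adversary could erase the fine structure of the utility. We prevent this by providing a region where it can spend its whole budget optimally.

**Theorem 6 (Disclosure inequality).** Under Assumption 2, there are a grid with $\log q=(1+o(1))\log\rho$ and a game satisfying the Standing Assumption with the following property. For every protocol with $\mathbb E\operatorname{gap}\le\eta$ on uniform samples, and every partition of the agents,
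$$\sum_{a=1}^r\theta_{A_a}(\Pi)\le1+o(1).\tag{4}$$
The game does not depend on the network or on how the coordinates are divided.

*Proof.* Choose $\tau\to0$ slowly enough that
$$\epsilon_1\le\tau^2/4,\qquad N\tau^3\to\infty,\qquad\tau^3\rho\ge2d^{1/m},\qquad\log(1/\tau)=o(\log\rho).$$
Set $q=\lfloor\tau^3\rho\rfloor$, so that $q^m\ge d$, and set $\beta=1/(\tau\sqrt{Nd})$.

Let $\Xi_0$ be the union of the cell boundaries and the slab $\{\xi_1\ge1-\tau\}$, where $\xi_1$ is the first coordinate. With $c(\xi)$ the cell of $\xi$, define
$$b(\xi)=\min\Big\{1,\frac q\tau\min_{\xi'\in\Xi_0}\|\xi-\xi'\|_1\Big\},\qquad g(\xi)=(\xi_1-1+\tau)_+,$$
$$\varphi(\xi)=b(\xi)v(c(\xi))-\mathbb E\big[b(\xi)v(c(\xi))\big].$$
Agent 1 chooses $x\in[-1,1]^d$ and receives
$$U_1(x;\xi)=\frac\tau q\Big(\langle x,\varphi(\xi)\rangle-\frac\beta2\|x\|_2^2\Big)+g(\xi).$$
The other agents have trivial strategy sets and zero utilities.

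This utility is concave and $3/q$-Lipschitz in $x$. In $\xi$ it is continuous, 1-Lipschitz on the slab, and 1-Lipschitz on the part of each cell outside the slab. It is therefore 1-Lipschitz on $\Xi$.

Let $\mathcal E$ be the event $\frac1N\sum_tg(\xi^t)\ge\epsilon_1$. Since $\mathbb Eg=\tau^2/2$ and $\mathbb Eg^2=\tau^3/3$, Chebyshev's inequality gives $\Pr(\mathcal E^c)\le6/(N\tau)$. On $\mathcal E$, moving slab samples toward the slab's inner face lowers the empirical utility by exactly $\epsilon_1$, at transport cost $\epsilon_1$. The Lipschitz bound excludes any larger decrease. Thus, on $\mathcal E$, the robust and empirical utilities differ by a constant.

Put $G=\sum_t\varphi(\xi^t)$. The empirical maximizer $x^*$ is the projection of $G/(N\beta)$ onto the cube. On $\mathcal E$, the output $x$ has gap at least $\frac{\tau\beta}{2q}\|x-x^*\|_2^2$. Since $(N\beta)^2=N/(\tau^2d)$,
$$\mathbb E\|N\beta(x-x^*)\|_2^2\le\frac{2Nq}{\tau^2\rho}+\frac{4N}{\tau^2}\Pr(\mathcal E^c)\le2\tau N+\frac{24}{\tau^3}=o(N).$$

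We have $|\varphi_j|\le2$ and $\mathbb E\varphi_j^2\le2/d$, which give $\mathbb EG_j^4\le20(N/d)^2$. Hence
$$\mathbb E\|N\beta x^*-G\|_2^2\le\sum_j\frac{\mathbb EG_j^4}{(N\beta)^2}\le20\tau^2N.$$
Also, $\mathbb E\|G-F\|_2^2\le N\Pr(b<1)\le(2m+2)\tau N$.

Round $x$ to a point $\bar x$ of a grid of spacing $\tau^2$, and put $\hat F=N\beta\bar x$. Then $\|\hat F-N\beta x\|_2^2\le\tau^2N$. These four bounds give $\mathbb E\|F-\hat F\|_2^2=o(N)$, so Proposition 5 proves (4) with $(\Pi,\hat F)$ in place of $\Pi$. Removing $\hat F$ changes each entropy by at most $H(\hat F)\le d\ln(3/\tau^2)=o(N\ln q)$. ∎

**Remark 1 (On privacy).** When there are two groups, both see $\Pi$. At least one of them therefore discloses asymptotically half or more of its quantized data to the other, whatever private randomization is used. This holds already for $d=1$.

## 6 The Cost over a Network

We now convert disclosure into traffic.

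**Theorem 7 (Exact communication cost).** Under Assumptions 1 and 2, every strongly connected network satisfies
$$m-\max_im_i-o(1)\le\frac{B^\star}{N\log\rho}\le\kappa+o(1).$$
If $\mathcal G$ is a directed ring, a tree, a complete graph, or a Cartesian product of such graphs, then for all block sizes
$$B^\star=(\kappa+o(1))\,N\log\frac{\sqrt d}{\eta\sqrt N}.$$

*Proof.* The upper bound is Theorem 1. For the lower bounds, take an accurate protocol for the game of Theorem 6, and measure traffic in units of $N\log q$ bits.

Fix a partition, and let $m(A)=\sum_{i\in A}m_i$. The $c_i$ are independent of each other and of the seed, so
$$H(\Pi\mid\omega)\ge\sum_i\big[H(c_i)-H(c_i\mid\Pi)\big].$$
By (4), the traffic between groups is at least
$$\sum_im_i\big(1-\theta_i(\Pi)\big)\ge m-\max_am(A_a)-o(1).\tag{5}$$

*Complete graphs.* Singleton groups in (5) give the general lower bound. On a complete graph it equals $\kappa$.

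*Trees.* By (5), each edge carries at least the weight of its lighter side, up to $o(1)$. Let $v$ be a weighted centroid. For every edge, the side away from $v$ has weight at most $m/2$. The bounds therefore sum to $\sum_im_i\operatorname{dist}(i,v)-o(1)\ge\kappa-o(1)$.

*Directed rings.* Let $M_j$ be the string on the arc entering $j$. For $i\ne j$, write $[i,j)=\{i,\dots,j-1\}$ cyclically, and put
$$e(i,j)=\theta_{[i,j)}\big(\omega,M_j,O_{[j,i)}\big).$$
The conditioning variables determine $M_i$, and hence the transcript of the partition $\{[i,j),[j,i)\}$. By (4), and because conditioning reduces entropy,
$$e(i,j)+e(j,i)\le1+o(1),\qquad e(i+1,j)\le e(i,j),\tag{6}$$
where the second inequality is for $j\ne i,i+1$.

Expand the information that $M_j$ carries about the inputs in the order $j,j+1,\dots,j-1$. This gives
$$H(M_j\mid\omega)\ge\sum_{i\ne j}I(c_i;M_j\mid\omega,O_{[j,i)})\ge N\ln q\sum_{i\ne j}m_i\big(1-e(i,j)\big).$$
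The total traffic is thus at least $\sum_im_i\alpha_i$, where $\alpha_i=\sum_{j\ne i}(1-e(i,j))$. From (6),
$$\sum_i\alpha_i\ge\binom n2-o(1),\qquad\alpha_i\le1+\alpha_{i+1}.$$

Consequently $p_i=(1+\alpha_{i+1}-\alpha_i)/n$ is a probability vector. Let $\bar\alpha_i=\sum_vp_v\operatorname{dist}(i,v)$. Then
$$\bar\alpha_{i+1}-\bar\alpha_i=np_i-1=\alpha_{i+1}-\alpha_i,\qquad\sum_i\bar\alpha_i=\binom n2.$$
So $\alpha_i-\bar\alpha_i$ does not depend on $i$ and is at least $-o(1)$. It follows that
$$\sum_im_i\alpha_i\ge\sum_vp_v\sum_im_i\operatorname{dist}(i,v)-o(1)\ge\kappa-o(1).$$

*Products.* For each factor, merge the agents that have the same coordinate in that factor. The bits sent in that direction form an accurate protocol on the factor, for the same decision problem with merged blocks. Different directions use disjoint arcs, so their lower bounds add. Since distances add, $\kappa$ is also the sum of the factors' constants. ∎

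**Remark 2 (On two special cases).** Take the six-agent directed ring simulated in [1], with one coordinate per agent and fixed $d$. The cost is $(15+o(1))N\log\frac1{\eta\sqrt N}$ bits. At $\eta=1/N$, this is half the cost of gathering the samples to precision $\eta$.

The theorem also reaches accuracies just below the Wasserstein scale $N^{-1/m}$ used in [1]. Let $\eta=\delta N^{-1/m}$ and $d=\lceil\delta N\rceil$, where $\delta\to0$ and $\delta=N^{-o(1)}$. On the networks of Theorem 7, $B^\star=(\kappa/m+o(1))N\log N$.

## 7 When Gathering Is Not Optimal

The restriction on the network in Theorem 7 cannot be dropped. Our example uses the coded multicast idea of [19].

**Proposition 8 (Unbounded gain from coding).** For every $m\ge4$, there are a strongly connected network and blocks such that, under Assumption 2 with $\rho\le N^{1/m+o(1)}$,
$$B^\star\le\Big(\frac{2\kappa}{m-1}+o(1)\Big)N\log\rho.$$

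*Proof.* Take $m$ sources, each observing one coordinate. Add $m$ collectors, with an arc from source $i$ to collector $j$ whenever $i\ne j$. Join each collector to a common hub by its own directed path of length $m^3$. Add arcs from the hub to all sources and collectors. Only the sources observe anything. For every node, some source can reach it only via the hub, so $\kappa\ge m^3$.

The leader in Definition 1 uses Step 1 only through the histogram of the points $Q_{\ell_0}\xi^t$. We compute this histogram differently. Each source sends its truncated data to its $m-1$ collectors. Divide the samples into $m-1$ nearly equal batches. Collector $m$ forms the bitwise XOR, over $j<m$, of coordinate $j$ of batch $j$, and sends it through the hub to the other collectors. Collector $j$ knows every coordinate except $j$, so it recovers batch $j$ in full. In units of $N\ell_0$ bits, this costs
$$m(m-1)+\frac{m^3+m-1}{m-1}+o(1)\le\frac{2m^3}{m-1}+o(1).$$

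Each of these collectors now sends the histogram of its batch to the leader. A histogram takes at most $\lceil N\log\big(e(1+2^{m\ell_0}/N)\big)\rceil$ bits, which is $o(N\log\rho)$ by the condition on $\rho$. Steps 2 to 4 are unchanged. ∎

## 8 Conclusion

In the worst case, computing a DRoNE from partial observations forces the agents to disclose all but one agent's share of the data, at resolution about $1/\rho$. On directed rings, trees, complete graphs and their products, no interactive scheme improves on gathering to first order. On other directed networks coding can help, and we determine only the order of the cost. The constant on general undirected graphs also remains open. Finally, our hard utility oscillates at a fine scale, so the constant may be smaller under the additional convexity in $\xi$ assumed in Section 7 of [1].

## Appendix: Auxiliary proofs

**Proof of Lemma 2.** The $k^2$ terms in (3) depend on disjoint sets of cells, so they are independent signs. Each has mean $0$ or $1$, and mean $0$ when both matchings are proper. By Hoeffding's inequality, each required bound fails with probability at most $e^{-\gamma^2k^2/2}\le e^{-kL^2/2}$. There are at most $30\cdot2^me^{2kL}$ such bounds, so the union bound tends to zero. ∎

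**Proof of Lemma 3.** Let $f,f',g,g'$ be the laws of $X,X',Y,Y'$. Put $I_X=I(X;X')$ and $I_Y=I(Y;Y')$.

*Step 1: sampling.* Let $(x^0,x^1)$ and $(y^0,y^1)$ be independent random pairs, and set
$$M_{\mathcal C}=\mathbb E\prod_{(\alpha,\beta)\in\mathcal C}V(x^\alpha,y^\beta).$$
Draw $k$ independent copies of each pair. The average (3) has expectation $M_{\mathcal C}$, so genericity gives
$$M_{\mathcal C}\ge-\gamma-\Pr(\text{some list is not a matching}).\tag{7}$$
If a pair has marginals $\pi^0,\pi^1$, its list fails to be a matching with probability at most
$$\binom k2\|\pi^0+\pi^1\|_2^2\le k^2\big(\|\pi^0\|_2^2+\|\pi^1\|_2^2\big).\tag{8}$$
When the pairs have laws $f\otimes f$ and $g\otimes g$, both lists are proper matchings except with probability $4k^2/w=4\gamma^2$. For these laws,
$$M_{\mathcal C}\le\gamma+4\gamma^2\le2\gamma.\tag{9}$$

By (9) with two corners, $\mathbb E[V\mid X]$ and $\mathbb E[V\mid Y]$ each have second moment at most $2\gamma$. Therefore
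$$\mathbb EW^2=1-\mathbb E\big(\mathbb E[V\mid X]^2\big)-\mathbb E\big(\mathbb E[V\mid Y]^2\big)+(\mathbb EV)^2\ge1-4\gamma.$$

*Step 2: a bilinear form.* Let $\mu=\operatorname{law}(X,X')-f\otimes f'$ and $\nu=\operatorname{law}(Y,Y')-g\otimes g'$. Define
$$\Lambda(\mu,\nu)=\sum\mu(x,x')\nu(y,y')V(x,y)V(x',y').$$
The functions $W,W'$ are centered in each argument, and $\mu,\nu$ have zero marginals. Hence $\mathbb E[WW']=\Lambda(\mu,\nu)$. Splitting into positive and negative parts gives
$$\Lambda(\mu,\nu)=\Lambda(\mu_+,\nu_+)-\Lambda(\mu_+,\nu_-)-\Lambda(\mu_-,\nu).\tag{10}$$
Put $a(y)=\|\operatorname{law}(Y'\mid Y=y)-g'\|_1$. Then $\sum_{y'}|\nu(y,y')|=g(y)a(y)$, and Pinsker's inequality gives $\mathbb Ea(Y)^2\le2I_Y$.

*Step 3: the negative parts.* Write $\mu_-=u\cdot(f\otimes f')$. Since $z\ln z-z+1$ is nonnegative and is at least $(1-z)^2/2$ on $[0,1]$, we have $\|u\|^2_{L^2(f\otimes f')}\le2I_X$.

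Let $\Gamma(y,z)=\sum_xf(x)V(x,y)V(x,z)$. By (9) with four corners, $\|\Gamma\|^2_{L^2(g\otimes g)}\le2\gamma$. For a signed measure $\tilde\nu$ with $|\tilde\nu|\le|\nu|$, put
$$\Phi(x,x')=\sum_{y,y'}\tilde\nu(y,y')V(x,y)V(x',y').$$
Expand $\Phi^2$ and bound the average over $x'$ by one in absolute value. By Cauchy–Schwarz,
$$\|\Phi\|^2_{L^2(f\otimes f')}\le\sum_{y,z}g(y)g(z)a(y)a(z)|\Gamma(y,z)|\le2I_Y\sqrt{2\gamma}.$$
Thus $|\Lambda(\mu_-,\tilde\nu)|=|\langle u,\Phi\rangle|\le2(2\gamma)^{1/4}\sqrt{I_XI_Y}$. This bounds the last term of (10). Exchanging the roles of the two sides bounds the middle term by the same quantity.

*Step 4: the positive parts.* Let $p,p'$ be the masses of $\mu_+,\nu_+$. If either is zero, the first term of (10) vanishes, so assume both are positive. Pinsker's inequality gives $p\le\sqrt{I_X}$ and $p'\le\sqrt{I_Y}$.

The first marginal of $\nu_+$ is $ga/2$, whose squared $\ell_2$ norm is at most $I_Y/(2w)$. The same bound holds for the second marginal. By (8), a list drawn from $\nu_+/p'$ fails to be a matching with probability at most
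$$\min\{1,\gamma^2I_Y/p'^2\}\le\gamma\sqrt{I_Y}/p'.$$
The corresponding bound holds for $\mu_+/p$. Applying (7) with $\mathcal C=\{(0,0),(1,1)\}$ gives
$$\Lambda(\mu_+,\nu_+)\ge-pp'\gamma\Big(1+\frac{\sqrt{I_X}}p+\frac{\sqrt{I_Y}}{p'}\Big)\ge-3\gamma\sqrt{I_XI_Y}.$$
Substitute these bounds in (10), and use $3\gamma+4(2\gamma)^{1/4}\le8\gamma^{1/4}=8L^{-3}$. ∎
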